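# Minimal Collision Probability as a Path Length: Constant-factor Bounds in Two and Three Dimensions and a Sharp Planar Law for Brownian Robots Among Solid Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point robot in a bounded workspace of dimension two or three moves at speed at most one in any direction, under isotropic Brownian noise of diffusivity $\varepsilon$. It observes its position and must reach a goal ball of radius $2\varepsilon$. We determine the least collision probability attainable by feedback, up to universal constant factors. Blur the obstacle set with the kernel of $(1-4\varepsilon^2\Delta)^{-1}$, and charge $2/\varepsilon$ times the square of the result per unit length. The least collision probability is comparable to the cost of the cheapest path, truncated at one. We assume that obstacles have thickness at least of order $\varepsilon$, and that the start and the obstacles are a few multiples of $\varepsilon$ away from the goal. The constants do not depend on $\varepsilon$ or on the number and shape of the obstacles. For a fixed smooth planar workspace whose bottlenecks are nondegenerate and tighter than the clearances at the start and goal, the ratio of the two quantities tends to one as $\varepsilon\to0$. This gives an explicit Eyring–Kramers formula for the safest passage.

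**Keywords:** Path Planning; Stochastic Control; Potential Fields; Collision Probability; Small-noise Asymptotics

## 1. Introduction & Motivation

This paper asks how safe a noisy robot can possibly be in a given workspace. The answer is the value function of a stochastic control problem, and it solves a nonlinear equation over the whole free space. We show that, for isotropic motion among solid obstacles, it can be read off up to a constant factor from one linear potential and one shortest path.

### 1.1. Potential Fields & Clearance

Planners usually replace risk by a geometric surrogate. Examples are sums of repulsive potentials [2], harmonic functions [3], and the distance to the nearest obstacle [4]. Two difficulties arise when a surrogate is read as a measure of safety:

1. **No calibration:** Its profile is chosen by the designer and carries no guarantee relative to the best feedback law.
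2. **No rule of superposition:** It is unclear whether the effects of several obstacles should be added, maximized, or combined in some other way.

### 1.2. Planning Under Amortized Uncertainty

Chattopadhyay, Cascone and Ray [1] avoid surrogates. They average execution errors into a location-independent deviation law, encode it as uncontrollable transitions of a navigation automaton, and optimize the probability of reaching the goal before a collision. The optimized field resembles a potential, and its routes move away from narrow passages when uncertainty is introduced. The field is obtained by iteration, however, and no formula relates it to the map. We seek such a formula for the continuous counterpart of their circular robot, with all headings available and isotropic Gaussian deviations.

### 1.3. Focus of Current Work & Key Contributions

The closest earlier approaches are the following:

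- **Large deviations for controlled exit problems** [5, 6, 7] identify exponential rates in a fixed domain as the noise vanishes.
- **Eyring–Kramers laws** [8] give sharp prefactors for diffusions with a prescribed drift.
- **Linearly solvable control** [9, 10] linearizes the Bellman equation when control effort is charged quadratically. That transformation does not apply to a hard speed limit with collision as the only cost.
- **Chance constraints, roadmaps and gridded dynamic programming** [11, 12, 13] bound or compute the risk numerically, one instance at a time.

Let $u$ be the least collision probability, $P$ the blurred obstacle map, and $D$ the distance to the goal for the line element $(2/\varepsilon)P^2\,ds$. We prove two results which, to our knowledge, are new.

1. **A uniform law (Theorem 1).** In dimensions two and three, for solid obstacles and a goal of radius $2\varepsilon$ separated from the start and the obstacles,
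$$c\min\{1,D\}\le u\le C\min\{1,D\}$$
with universal constants. No limit is taken, and the estimate remains relative when $u$ is exponentially small.

2. **A sharp law (Theorem 2).** Fix a smooth planar workspace whose widest route has clearance $R$, smaller than the clearances at its ends. Suppose all critical points of the clearance at level $R$ are nondegenerate gates between two walls, with curvatures $\kappa_\pm$. Then, as $\varepsilon\to0$,
$$u\sim D\sim 4\sqrt{\pi/\varepsilon}\;e^{-R/\varepsilon}\min_{\text{widest routes}}\ \sum_{\text{gates}}(\kappa_++\kappa_-+2R\kappa_+\kappa_-)^{-1/2}.$$

The screened equation satisfied by $P$ is a classical means of recovering distances [14]. Our upper bound uses Bernstein's gradient method with the Hessian inequality of Stein and Weiss [15]. Related computations for the same nonlinear equation occur in general relativity [16]. The planar square-root identity in Lemma 5 is known from the near-critical Ising model [18], following Smirnov [17].

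Section 2 defines the model and Section 3 the potential. Section 4 proves the uniform law and Section 5 the sharp law. Section 6 derives consequences, and Section 7 concludes.

## 2. Preliminaries: A Diffusion Model of Navigation

Throughout, $d\in\{2,3\}$ and $\varepsilon>0$. Except in Section 5, $c$ and $C$ denote positive universal constants that may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$.

**Definition 1 (Workspace).** The obstacle set $O\subset\mathbb R^d$ is closed, and its complement $\Omega$ is bounded. Every point of $\partial O$ is the vertex of a truncated cone contained in $O$; no constant will depend on these cones. The *clearance* is $r(y)=\operatorname{dist}(y,O)$. The *goal* $G$ is the closed ball of radius $2\varepsilon$ about a point $g$ with $r(g)\ge4\varepsilon$.

The set $O$ is *solid* if each of its points is within distance $\varepsilon$ of the center of a ball of radius $\varepsilon/2$ contained in $O$.

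Any union of grid cells of side at least $\varepsilon$ is solid. So is any fixed smooth obstacle set, once $\varepsilon$ is small. We assume solidity from now on.

**Definition 2 (Minimal Collision Probability).** The robot obeys
$$dX_t=v_t\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad |v_t|\le1,$$
where $W$ is standard Brownian motion and $v$ is nonanticipating. Define
$$u(x)=\inf_v\ \Pr\nolimits_x(X\text{ hits }O\text{ before }G).$$

We use the following standard facts from dynamic programming and elliptic theory [19, 20]. The function $u$ is continuous up to the boundary and solves
$$\varepsilon\Delta u=|\nabla u|\ \text{ in }\Omega\setminus G,\qquad u=1\text{ on }\partial O,\qquad u=0\text{ on }\partial G. \tag{1}$$
It is $C^2$ in the interior and up to smooth parts of the boundary, and it is smooth where $\nabla u\neq0$. Equation (1) can be read as a linear equation with drift bounded by one. Hence the maximum principle holds, as do the interior gradient estimate and Harnack's inequality at scale $\varepsilon$, with universal constants.

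A $C^2$ function $w$ is a *subsolution* if its *slack* $\varepsilon\Delta w-|\nabla w|$ is nonnegative. The slack of a sum is at least the sum of the slacks. A subsolution satisfies $\varepsilon\Delta(w-u)\ge-|\nabla(w-u)|$. This gives the *comparison principle*: on an open subset of $\Omega\setminus G$, we have $w\le u$ whenever $\limsup(w-u)\le0$ at its boundary.

**Lemma 1.** If $\chi>0$ is $C^2$, the slack of $\chi^2$ is at least $\dfrac{\chi}{2\varepsilon}(4\varepsilon^2\Delta\chi-\chi)$.

*Proof.* The difference between the two quantities is $(2\varepsilon|\nabla\chi|-\chi)^2/(2\varepsilon)$. ∎

## 3. The Screened Potential & The Risk Metric

Let $k$ be the fundamental solution of $1-4\varepsilon^2\Delta$:
$$k(y)=\frac{K_0(|y|/2\varepsilon)}{8\pi\varepsilon^2}\quad(d=2),\qquad k(y)=\frac{e^{-|y|/2\varepsilon}}{16\pi\varepsilon^2|y|}\quad(d=3).$$
Here $K_0$ is the modified Bessel function. The kernel is positive, radially decreasing, and has integral one.

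**Definition 3.** The *screened potential* and the *risk distance* are
$$P=k*\mathbf 1_O,\qquad D(x)=\frac2\varepsilon\,\inf_\gamma\int_\gamma P^2\,ds,$$
where $\gamma$ ranges over rectifiable paths in $\mathbb R^d$ from $x$ to $g$.

The quantities $u$, $P$ and $D$ are unchanged when $\varepsilon$ and all lengths are scaled together. **Until the end of Section 4 we take $\varepsilon=1$.** Thus $0<P\le1$, $P\in C^1(\mathbb R^d)$, and $\Delta P=P/4$ in $\Omega$.

**Lemma 2.** There is a universal $H\ge1$ such that:

1. $P\ge c$ wherever $r\le3$.
2. $|\nabla\log P|\le3/2$ and $\nabla^2\log P\succeq-(2/r)I$ wherever $r\ge1$.
3. $P(y')\le e^{H(1+|y'-y|)}P(y)$ for all $y,y'$.

*Proof.* **Statement 1:** By solidity, $O$ contains a ball of radius $1/2$ centered within distance $4$.

**Statement 2:** In three dimensions, $\log k=-\rho/2-\log\rho+\text{const}$ with $\rho=|y|$. For $\rho\ge1$, its gradient has norm at most $3/2$ and its Hessian is at least $-(2/\rho)I$. Both bounds pass to positive superpositions. Indeed, the logarithmic gradient of a superposition is an average of logarithmic gradients, and its logarithmic Hessian is an average of logarithmic Hessians plus a covariance matrix. The planar kernel is the spatial kernel integrated along a perpendicular line, so it is covered too.

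**Statement 3:** A segment of length at most one lies in $\{r\ge1\}$ or in $\{r\le2\}$. Apply the first two statements and iterate. ∎

## 4. Two-sided Bounds in Solid Workspaces

### 4.1. A Pointwise Bound on the Optimal Gradient

The upper bound rests on a linear inequality for the square root of the gradient.

**Proposition 1.** The function $f=|\nabla u|^{1/2}$ satisfies $\Delta f\ge f/4$ wherever it is positive in $\Omega\setminus G$. Moreover,
$$|\nabla u|\le CP^2\qquad\text{on }A=\{r>1\}\setminus G. \tag{2}$$

*Proof.* Put $\rho=|\nabla u|$, $n=\nabla u/\rho$ and $M=\nabla^2u/\rho$. Let $h=n\cdot Mn$, let $b=Mn-hn$, and let $E$ be the block of $M$ on $n^\perp$. Then
$$|M|^2=h^2+2|b|^2+|E|^2,\qquad |Mn|^2=h^2+|b|^2,\qquad \operatorname{tr}E=1-h,$$
where the last identity is (1). We have $\nabla\rho=\rho Mn$ and
$$\Delta(\rho^2/2)=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u=\rho^2(|M|^2+h).$$
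Therefore
$$\frac{\Delta f}{f}=\frac{|M|^2+h}{2}-\frac34|Mn|^2=\frac h2-\frac{h^2}4+\frac{|b|^2}4+\frac{|E|^2}2 .$$
Since $d-1\le2$, we have $|E|^2\ge(1-h)^2/2$. The right side is thus at least $1/4$.

For (2), set $\Psi=P+\lambda P(g)\,k(\cdot-g)$, which solves $\Delta\Psi=\Psi/4$ in $A$. Let $\nu$ be the normal to $\partial G$ pointing away from $g$. By Lemma 2, a large universal $\lambda$ gives $\partial_\nu\Psi<0$ on $\partial G$. The same lemma gives $\Psi\le CP$ on $\partial A$, and the maximum principle extends this to $A$.

Where $f>0$, the ratio $f/\Psi$ satisfies
$$\Delta(f/\Psi)+2\nabla\log\Psi\cdot\nabla(f/\Psi)\ge0.$$
A positive maximum of the ratio is therefore attained on $\partial A$. On $\partial G$, a sphere of radius $2$, equation (1) gives
$$\partial_\nu\rho=\partial^2_{\nu}u=\Big(1-\frac{d-1}{2}\Big)\rho\ge0.$$
So $\partial_\nu(f/\Psi)>0$ at points of $\partial G$ where $f>0$, and the maximum cannot be there. It is attained where $r=1$. At such a point the open unit ball lies in $\Omega\setminus G$, so $f\le C$ by the interior gradient estimate, while $\Psi\ge P\ge c$. Hence $f\le C\Psi\le CP$ on $A$. ∎

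### 4.2. Relaxation of the Potential

By Lemma 1, $P^2$ is a subsolution. We would like to add a multiple of $D$ to it, but its slack can be much smaller than $P^2$ on the slopes leading up to an obstacle. We therefore lower the metric on those slopes, and show that this hardly changes distances.

**Definition 4.** Let $\alpha=1/10$ and $\ell(y)=(\sqrt{r(y)}-10)_+/10$. For $m\ge0$ set
$$\sigma_m(y)=\min_{|z|\le m}P(y+z)\,e^{\alpha|z|}.$$
The *relaxed potential* is $\sigma(y)=\sigma_{\ell(y)}(y)$.

The function $\ell$ is $1$-Lipschitz, $\sigma$ is locally Lipschitz, and $0<\sigma\le P$. Also,
$$\sigma(y)\asymp\sigma(y')\qquad\text{if }|y-y'|\le1. \tag{3}$$
To see this, shorten a minimizing $z$ for $y$ by at most one so that it is admissible for $y'$, and apply Lemma 2(3).

**Lemma 3 (Slack).** There is $\chi\in C^2(\Omega)$ with $P/2\le\chi\le P$ and $\Delta\chi-\chi/4\ge c\sigma$.

*Proof.* Let $Y_t$ be Brownian motion with generator $\Delta$, and define
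$$Q_th(y)=e^{-t/4}\,\mathbb E_y\big[h(Y_t);\ Y\text{ stays in }\Omega\text{ up to time }t\big].$$
It suffices to show that
$$\Gamma:=\int_0^\infty Q_t\sigma\,dt\le C_1P. \tag{4}$$
Then $\Gamma/4-\Delta\Gamma=\sigma$, and $\chi=P-\Gamma/(2C_1)$ has the required properties. We need two estimates.

First, for $\delta>0$ the function $h=P-P^{1+\delta}$ is nonnegative and satisfies $h/4-\Delta h\ge\delta P^{1+\delta}/4$ in $\Omega$. By Itô's formula,
$$\int_0^\infty Q_t(P^{1+\delta})\,dt\le 4P/\delta. \tag{5}$$

Second, put $\delta_0=\alpha/H$ and $\beta=1/(3(H+2)^2)$. We claim that
$$Q_t(\sigma_mP^\delta)\le Ce^{-t/8}P^{1+\delta}\qquad(0\le\delta\le\delta_0,\ \ 0\le t\le\beta m). \tag{6}$$
Let $Z=|Y_t-y|$. If $Z\le m$, then $\sigma_m(Y_t)\le P(y)e^{\alpha Z}$. If $Z>m$, then $\sigma_m(Y_t)\le P(Y_t)\le P(y)e^{H(1+Z)+Z-m}$. In both cases $P(Y_t)^\delta\le P(y)^\delta e^{\alpha(1+Z)}$. Thus
$$(\sigma_mP^\delta)(Y_t)\le CP(y)^{1+\delta}\big(e^{2\alpha Z}+e^{(H+2)Z-m}\big).$$
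The Gaussian bound $\mathbb Ee^{\lambda Z}\le8e^{3\lambda^2t}$ and the inequality $12\alpha^2<1/8$ give (6).

Now let $A_j=\{j\le\ell<j+1\}$ for integers $j\ge0$. Split the contribution of $\sigma\mathbf 1_{A_j}$ to $\Gamma$ at time $\beta j$.

For the early parts, $\sum_{j\ge t/\beta}\sigma\mathbf 1_{A_j}\le\sigma_{t/\beta}$. By (6) with $\delta=0$, they contribute at most $C\int_0^\infty e^{-t/8}P\,dt\le CP$ in total.

For the late parts, $r\le100(j+2)^2$ on $A_j$, so Lemma 2 gives $P\ge e^{-C(j+1)^2}$ there. With $\delta_j=\delta_0/(j+1)^2$ we obtain $\sigma\mathbf 1_{A_j}\le C\sigma_jP^{\delta_j}$. By (6) and then (5),
$$\int_{\beta j}^\infty Q_t(\sigma\mathbf 1_{A_j})\,dt\le C\int_0^\infty Q_sQ_{\beta j}(\sigma_jP^{\delta_j})\,ds\le C(j+1)^2e^{-\beta j/8}P.$$
Summing over $j$ proves (4). ∎

**Lemma 4 (Preservation of Distance).** If $|x-g|\ge3$, every path $\gamma$ from $x$ to $g$ satisfies
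$$D(x)\le C\Big(\int_\gamma\sigma^2ds+P(x)^2+P(g)^2\Big).$$

*Proof.* Choose $x=x_0,\dots,x_N=g$ along $\gamma$, with arclength spacings in $[1/2,1]$. By (3), $\sum_i\sigma(x_i)^2\le C\int_\gamma\sigma^2ds$. Let $z_i$ attain the minimum defining $\sigma(x_i)$, and put $y_i=x_i+z_i$. Then
$$P(y_i)=\sigma(x_i)e^{-\alpha|z_i|}.$$
We estimate the cost of the polygon $x,y_0,\dots,y_N,g$. Each of its segments $[y,y']$ satisfies
$$P((1-s)y+sy')\le CP(y)^{1-s}P(y')^s,\qquad 0\le s\le1. \tag{7}$$
Indeed, the segment lies within distance $\ell(x_i)+2$ of some $x_i$. If $r(x_i)\le100$, its length is bounded and Lemma 2(3) applies. Otherwise its length is at most $\sqrt{r(x_i)}$, its clearance is at least $r(x_i)/2$, and the Hessian bound in Lemma 2(2) applies.

By (3) and (7), the cost of $[y_i,y_{i+1}]$ is at most
$$C\sigma(x_i)^2\,(1+|z_i|+|z_{i+1}|)\int_0^1e^{-2\alpha((1-s)|z_i|+s|z_{i+1}|)}ds\le C\sigma(x_i)^2.$$
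Since $P(y_i)\le P(x_i)e^{-\alpha|z_i|}$, the same calculation bounds the two end segments by $CP(x)^2$ and $CP(g)^2$. ∎

### 4.3. The Uniform Law

**Theorem 1.** There are universal constants $c,C>0$ with the following property. Let $d\in\{2,3\}$ and $\varepsilon>0$, and let the workspace be as in Definition 1 with $O$ solid. For every $x\in\Omega$ with $|x-g|\ge3\varepsilon$,
$$c\min\{1,D(x)\}\ \le\ u(x)\ \le\ C\min\{1,D(x)\}.$$

*Proof.* We keep $\varepsilon=1$.

**Upper bound:** Let $\gamma$ join $x$ to $g$. If it stays in $\{r>1\}$, integrate (2) up to its first visit to $G$. Otherwise it contains an arc of unit length in $\{r\le2\}$, so $\int_\gamma P^2ds\ge c$. In both cases $u(x)\le C\int_\gamma P^2ds$. Also $u\le1$.

**Lower bound:** We first show that
$$u(x)\ge cP(g)^2. \tag{8}$$
Since $P$ is subharmonic in $\Omega$, its maximum over $\{|y-g|\le3\}$ is attained at some $x^*$ with $|x^*-g|=3$. Writing $k$ as a function of the radius, put
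$$\chi_0(y)=P(y)-P(x^*)\,k(|y-g|)/k(2).$$
This function is at most one and is nonpositive on $\partial G$. By Lemma 1 and comparison on $\{\chi_0>0\}$,
$$u(x^*)\ge\chi_0(x^*)^2\ge(1-k(3)/k(2))^2P(g)^2.$$
Harnack's inequality extends this, up to a constant, to the sphere $|y-g|=3$. The minimum principle extends it outside the sphere, proving (8).

Next define, on $\mathbb R^d$,
$$F_0(y)=\min\Big\{1,\ \inf_{\gamma:\,y\to g}\int_\gamma\sigma^2ds\Big\}.$$
Let $F$ be the convolution of $F_0$ with a fixed smooth probability density supported in the unit ball. Since $|\nabla F_0|\le\sigma^2$, (3) gives
$$|F-F_0|+|\nabla F|+|\Delta F|\le C\sigma^2.$$
Take $\chi$ from Lemma 3. By Lemma 1, $\chi^2$ has slack at least $cP\sigma\ge c\sigma^2$. For a small universal $\eta>0$, the function
$$w=\chi^2+\eta F$$
is therefore a subsolution in $\Omega$ and satisfies $c(P^2+F_0)\le w\le2$. On $\partial G$ it is at most $CP(g)^2$. Comparison gives $w\le2u+CP(g)^2$. Together with (8), this yields
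$$F_0(x)+P(x)^2+P(g)^2\le Cu(x).$$
If $F_0(x)=1$ we are done. Otherwise Lemma 4 gives $D(x)\le Cu(x)$. ∎

**Remark 1.** Some thickness assumption is necessary. As a wall between $x$ and $g$ is made thinner, it continues to force a collision, while its contribution to $P$ tends to zero.

## 5. Computation of the Sharp Constant in Planar Workspaces

Let $d=2$. Fix an obstacle set $O$ that is the closure of an open set with smooth boundary, and fix $x\ne g$ in the same component of $\Omega$. We let $\varepsilon\to0$, and constants may now depend on these data. Put
$$R=\sup_{\gamma:\,x\to g}\ \min_\gamma r.$$
A point of $\Omega$ is *critical* if it lies in the convex hull of its nearest points in $O$.

### 5.1. Rooms & Gates

**Definition 5.** A critical point $z$ with $r(z)=R$ is a *gate* if it has exactly two nearest points $p_\pm$ in $O$, and the boundary curvatures $\kappa_\pm$ there satisfy
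$$1+R\kappa_\pm>0,\qquad \kappa_++\kappa_-+2R\kappa_+\kappa_->0.$$
Curvature is positive where the obstacle is convex. The *chord* of the gate is $[p_-,p_+]$, and its *weight* is
$$\omega=(\kappa_++\kappa_-+2R\kappa_+\kappa_-)^{-1/2}.$$
The problem is *nondegenerate* if $r(x),r(g)>R$ and every critical point of clearance $R$ is a gate. A *room* is a component of $\{r>R\}$.

Assume nondegeneracy. At a gate, let $e=(p_+-z)/R$ and use coordinates $z+se^\perp+te$, where $\perp$ is rotation by a right angle. Locally $r=\min(r_+,r_-)$, where the distances to the two walls are
$$r_\pm=R\mp t+\frac{\kappa_\pm s^2}{2(1+R\kappa_\pm)}+O\big(s^2(|s|+|t|)\big). \tag{9}$$
Put $q=\sum_\pm\kappa_\pm/(1+R\kappa_\pm)$, which is positive. On the *medial arc* $r_+=r_-$ we have $t=O(s^2)$ and $r=R+qs^2/4+O(|s|^3)$. Near the gate, $\{r>R\}$ thus consists of two horns, one on each side of the chord.

Near a noncritical point, $r$ increases at a positive rate in some fixed direction. At level $R$, the set $\{r>R\}$ is then locally the region above a Lipschitz graph. By compactness there are finitely many gates and rooms. The closures of the rooms cover $\{r\ge R\}$ and meet one another only at gates.

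Form a graph with rooms as vertices and gates as edges. The points $x$ and $g$ lie in different rooms. They lie in the same component of $\{r\ge R\}$, because a nested intersection of continua is connected. Let $L>0$ be the least total weight of a route between their rooms.

Write $\Phi=2P$. Then $\Phi\to1$ uniformly on $\partial O$, and for small $\varepsilon$,
$$\varepsilon^{C}e^{-r/2\varepsilon}\le\Phi\le\varepsilon^{-C}e^{-r/2\varepsilon}\quad\text{in }\Omega. \tag{10}$$
For a small fixed $\delta>0$, let $S_\pm$ be the part of $O$ within distance $\delta$ of $p_\pm$, and set $\Phi_\pm=2k*\mathbf 1_{S_\pm}$. A contact point determines its gate, so all these patches can be taken disjoint.

We apply Laplace's method with $K_0(\rho)\sim\sqrt{\pi/2\rho}\,e^{-\rho}$. Integration into the wall contributes a factor $2\varepsilon$, and integration along it contributes $(4\pi\varepsilon R/(1+R\kappa_\pm))^{1/2}$. Uniformly at points tending to $z$, we obtain
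$$\Phi_\pm\sim\frac{e^{-r_\pm/2\varepsilon}}{\sqrt{1+R\kappa_\pm}},\qquad 2\varepsilon\nabla\log\Phi_\pm\to\pm e,\qquad \Phi\sim\Phi_++\Phi_-. \tag{11}$$
By (9), along any arc $t=t(s)$ with $t\to0$ uniformly,
$$\frac2\varepsilon\int_{|s|\le\varepsilon^{2/5}}\Phi_+\Phi_-\,ds\sim\omega T,\qquad T:=4\sqrt{\pi/\varepsilon}\;e^{-R/\varepsilon}. \tag{12}$$
By (10), the rest of a short fixed medial arc, and any fixed path inside a room, contribute $o(T)$ to $\varepsilon^{-C}\int\Phi^2ds$, for every fixed $C$.

### 5.2. Two Exact Identities

**Lemma 5.** In the plane the following hold.

1. For a unit vector $e$, the function $f_e=\big(\varepsilon(|\nabla u|+e\cdot\nabla u)/2\big)^{1/2}$ solves $4\varepsilon^2\Delta f_e=f_e$ wherever it is positive. Moreover, $\varepsilon|e^\perp\cdot\nabla u|=2f_ef_{-e}$.
2. If $4\varepsilon^2\Delta a=a$ and $4\varepsilon^2\Delta b=b$, the field $\xi=2(a\nabla^\perp b-b\nabla^\perp a)$ is curl-free. For any local potential $F$ of $\xi$ and any $\theta\in[-1,1]$, the function $a^2+b^2+\theta F$ is a subsolution.

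*Proof.* **Statement 1:** Take $e$ as the first coordinate direction. Where $\nabla u\ne0$, choose a local square root $\psi$ of $\varepsilon(\partial_1u-i\partial_2u)$. By (1),
$$2\psi\,\bar\partial\psi=\frac\varepsilon2\Delta u=\frac{|\psi|^2}{2\varepsilon}.$$
Hence $\bar\partial\psi=\bar\psi/(4\varepsilon)$, and so $4\varepsilon^2\Delta\psi=\psi$. Now $f_e=|\operatorname{Re}\psi|$, which gives the first assertion. The second follows from the definition of $f_{\pm e}$.

**Statement 2:** The curl of $\xi$ is $2(a\Delta b-b\Delta a)=0$. For $\theta=1$, let $w=a^2+b^2+F$ and $V=\nabla a+\nabla^\perp b$. Then $\nabla w=2aV-2bV^\perp$, and
$$\varepsilon\Delta w=2\varepsilon|V|^2+\frac{a^2+b^2}{2\varepsilon}\ge2\sqrt{a^2+b^2}\,|V|=|\nabla w|.$$
Exchanging $a$ and $b$ gives $\theta=-1$. Convex combinations give the remaining values. ∎

### 5.3. The Sharp Law

**Theorem 2.** For a fixed, smooth, nondegenerate planar problem, as $\varepsilon\to0$,
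$$u(x)\sim D(x)\sim 4L\sqrt{\pi/\varepsilon}\;e^{-R/\varepsilon}.$$

*Proof.* **Upper bound for $u$:** Choose $\rho_0<r(g)/2$ so that every point of $\partial O$ is touched by a disc of radius $\rho_0$ contained in $O$. On the concentric annulus $\rho_0<\rho<2\rho_0$, the function
$$\int_\rho^{2\rho_0}e^{-s/\varepsilon}\frac{ds}{s}\Big/\int_{\rho_0}^{2\rho_0}e^{-s/\varepsilon}\frac{ds}{s}$$
solves the equation in (1). It lies below $u$ by comparison and equals $u$ at the touching point. Since $u\le1$, it follows that $\varepsilon|\nabla u|\le1+o(1)$ on $\partial O$. There $\nabla u$ points along the normal $n$ into $O$, so
$$f_e\le(1+o(1))\sqrt{(1+e\cdot n)/2}\quad\text{on }\partial O.$$

Fix a gate and a small $\eta>0$. Choose $\delta$ so that $(1+e\cdot n)/2\le\eta^2$ within distance $2\delta$ of $p_-$, and likewise for $-e$ at $p_+$. For small $\varepsilon$ we claim that
$$f_e\le(1+\eta)\Phi-(1-\eta)\Phi_-+C\Phi(g). \tag{13}$$
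On $\partial O$ within $2\delta$ of $p_-$, the right side is at least $2\eta\Phi$. On the rest of $\partial O$ it is at least $1+\eta-o(1)$. On $\partial G$ the claim follows from (2). Lemma 5(1) excludes a positive interior maximum of the difference, so (13) holds.

The symmetric bound holds for $f_{-e}$. On the medial arc with $|s|\le\varepsilon^{2/5}$, the functions $\Phi_+$ and $\Phi_-$ are comparable and $\Phi(g)$ is negligible. Hence
$$\varepsilon|e^\perp\cdot\nabla u|\le(1+C\eta)\,2\Phi_+\Phi_-.$$
The tangent to the arc is $e^\perp+o(1)$, and (2) gives $\varepsilon|\nabla u|\le C\Phi^2$. By (12), $u$ changes by at most $(1+C\eta)\omega T$ across this part of the gate. Join the gates of a lightest route by fixed paths inside rooms. By (2), all remaining pieces contribute $o(T)$. Letting $\eta\to0$ gives $\limsup u(x)/T\le L$.

**Lower bound for $u$:** Choose small disjoint discs $B_j$ about the gates, each meeting only its own chord. Outside these discs, $\{r\ge R\}$ splits into disjoint compact pieces, one for each room, which avoid all chords. Thicken these pieces slightly and add the discs. This gives an open neighborhood $U$ of $\{r\ge R\}$, at positive distance from $O$. Off the chords, each point of $U$ carries a locally constant room label. The label changes only across a chord inside its disc $B_j$.

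Consider gate $j$. Points on its two walls with lateral coordinates $s,s'$ are at distance
$$2R+\tfrac12\kappa_+s^2+\tfrac12\kappa_-s'^2+\frac{(s-s')^2}{4R}+o(s^2+s'^2).$$
The quadratic form is positive definite: its determinant is a positive multiple of $\omega^{-2}$, and at least one curvature is positive because $q>0$. For small $\delta$ it follows that
$$\operatorname{dist}(y,S_+)+\operatorname{dist}(y,S_-)\ge2R, \tag{14}$$
with equality only on the chord.

Let $\xi_j$ be the field of Lemma 5(2) for $a=\Phi_+$ and $b=\Phi_-$. Let $N_j$ be the union of the chord and the closed discs of radius $\delta$ about $p_\pm$. We take $\delta$ so small that these discs avoid $\overline U$. At a fixed distance from the discs, $\xi_j$ and its first derivatives are bounded by
$$\varepsilon^{-C}\exp\Big(-\frac{\operatorname{dist}(y,S_+)+\operatorname{dist}(y,S_-)}{2\varepsilon}\Big).$$
Its circulation around $N_j$ is therefore zero, as one sees on large circles. So $\xi_j$ has a potential $F_j$ on $\mathbb R^2\setminus N_j$ that vanishes at infinity. Integrating from infinity and using (14), we find:

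- $F_j$ and its first two derivatives are at most $\varepsilon^{-C}e^{-R/\varepsilon}$ in absolute value on $U$ off the chord.
- $F_j=o(T)$ uniformly on compact sets disjoint from $N_j$.

Across the chord, $F_j$ jumps by a constant $\tau_j$. Integrating $\xi_j$ along the medial arc, with (11) and (12), gives $|\tau_j|\sim\omega_jT$.

Let $\Lambda$ assign to each room its graph distance from the room of $g$, with edge lengths $|\tau_j|$. Set $\Lambda=0$ on other components of the graph, and regard $\Lambda$ as a function on $U$ through the room labels. Its jump across chord $j$ is at most $|\tau_j|$ in absolute value. We can therefore choose $\theta_j\in[-1,1]$ so that
$$F=\Lambda+\sum_j\theta_jF_j$$
is smooth on $U$.

Let $\zeta$ be a fixed smooth cutoff supported in $U$ and equal to one near $\{r\ge R\}$. Choose $\delta'>0$ so that $\zeta=1$ on $\{r>R-\delta'\}$. For small fixed $\eta,\mu>0$, set
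$$w=\sum_j(\Phi_{j,+}^2+\Phi_{j,-}^2)+\eta\,\Phi^{2+\mu}+\zeta F.$$
By Lemma 1 with $\chi=\Phi^{1+\mu/2}$, the middle term has slack at least $\eta\mu\Phi^{2+\mu}/(4\varepsilon)$.

On $\{r>R-\delta'\}$, the function $w$ is a subsolution by Lemma 5(2). On $\{r\le R-\delta'\}$, the first sum is a subsolution by Lemma 1. By (10), the slack of the middle term there exceeds $e^{-(R-\delta'/2)/\varepsilon}$ when $\mu$ and then $\varepsilon$ are small. This dominates the first two derivatives of $\zeta F$. So $w$ is a subsolution throughout $\Omega$.

The patches are disjoint, so the first sum is at most $\Phi^2$. Thus $w\le1+\eta+o(1)$ on $\partial O$. Also $w=o(T)$ on $\partial G$, and $w(x)\ge(L-o(1))T$. Comparison, followed by $\eta\to0$, gives $\liminf u(x)/T\ge L$.

**Asymptotics of $D$:** Near a gate, its density is
$$\frac{\Phi^2}{2\varepsilon}\ge\frac{2}{\varepsilon}\Phi_+\Phi_-.$$
By (9) and (11), shifting the medial arc by $O(\varepsilon)$ along $e$ makes $\Phi_+\sim\Phi_-$ for $|s|\le\varepsilon^{2/5}$, and the inequality becomes an asymptotic equality. Hence $D(x)\le(L+o(1))T$.

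Conversely, by (10), a path that visits $\{r\le R-\sqrt\varepsilon\}$ costs more than any fixed multiple of $T$. Every other path stays in $U$ and follows a route in the room graph. At each gate of that route it traverses $|s|\le\varepsilon^{2/5}$, with $t=o(1)$ by (9). The estimate behind (12) is uniform in such $t$, so the path costs at least $(L-o(1))T$. ∎

## 6. Consequences & Validation

The following are consequences of Theorem 1, under its assumptions.

**Corollary 1 (Reversibility).** Let $r(a),r(b)\ge4\varepsilon$ and $|a-b|\ge3\varepsilon$. The minimal collision probabilities for the missions from $a$ to $b$ and from $b$ to $a$ differ by at most a universal factor.

*Proof.* The risk distance is symmetric. ∎

**Corollary 2 (Quadratic Superposition).** Let $O$ consist of $N$ disjoint balls of radius $\varepsilon/2$, centered at distance $\rho\ge10\varepsilon$ from $g$, together with the exterior of a sufficiently large ball about $g$. If $|x-g|=3\varepsilon$, then
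$$u(x)\asymp N^2(\rho/\varepsilon)^{-(d-1)}e^{-\rho/\varepsilon}.$$

*Proof.* By Lemma 2(3), $D(x)\asymp P(g)^2\le1$. The potential is additive, and each small ball contributes $\asymp(\rho/\varepsilon)^{-(d-1)/2}e^{-\rho/2\varepsilon}$ to it. The exterior contributes less once it is far enough away. ∎

**Remark 2.** The clearance at the goal in Corollary 2 does not depend on $N$, and the sum of the individual minimal risks grows only linearly in $N$. Neither predicts the minimal risk within a constant factor. There is no conflict with the union bound, which concerns a fixed policy: the best evasive action changes with the obstacle set.

**Remark 3.** An explicit solution gives a consistency check on the factor $2/\varepsilon$. For $\lambda>0$, the function $-\lambda y_1+\varepsilon\lambda\cosh(y_2/\varepsilon)$ solves the equation in (1). In a corridor $|y_2|<R$, it rises by one from the axis to the walls when $\lambda\sim(2/\varepsilon)e^{-R/\varepsilon}$. On the axis, $P=e^{-R/2\varepsilon}$, so this slope agrees with $(2/\varepsilon)P^2$.

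## 7. Summary & Future Research

For an isotropic, speed-limited Brownian robot among solid obstacles in two or three dimensions, the least collision probability is a truncated shortest-path length, up to universal factors. The cost per unit length is proportional to the square of a linear blur of the map. In nondegenerate smooth planar workspaces the formula is asymptotically exact, and it reduces to a sum of explicit weights over bottlenecks.

### 7.1. Future Work

1. **Explicit feedback:** The upper bounds concern the optimal policy. They do not supply a comparably safe policy written directly in terms of $P$ and $D$.
2. **Higher dimensions:** The proof of Proposition 1 needs $d\le3$. We do not know whether Theorem 1 holds in higher dimensions with constants depending on $d$.
3. **Anisotropic motion:** Our results do not cover non-circular velocity sets, heading constraints, or the finite eight-move automaton of [1].

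## References

[1] I. Chattopadhyay, A. Cascone, A. Ray, Formal-language-theoretic optimal path planning for accommodation of amortized uncertainties and dynamic effects, arXiv:1008.3760 (2010).

[2] O. Khatib, Real-time obstacle avoidance for manipulators and mobile robots, Int. J. Robotics Research 5 (1986).

[3] C. I. Connolly, J. B. Burns, R. Weiss, Path planning using Laplace's equation, Proc. IEEE ICRA, 1990.

[4] C. Ó'Dúnlaing, C. K. Yap, A "retraction" method for planning the motion of a disc, J. Algorithms 6 (1985).

[5] W. H. Fleming, C.-P. Tsai, Optimal exit probabilities and differential games, Appl. Math. Optim. 7 (1981).

[6] P. Dupuis, H. J. Kushner, Minimizing escape probabilities: a large deviations approach, SIAM J. Control Optim. 27 (1989).

[7] D. Criens, F. Fuchs, Risk-sensitive exit-time control for stochastic differential equations with path-dependent coefficients, arXiv:2607.18192 (2026).

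[8] A. Bovier, M. Eckhoff, V. Gayrard, M. Klein, Metastability in reversible diffusion processes I, J. Eur. Math. Soc. 6 (2004).

[9] H. J. Kappen, Linear theory for control of nonlinear stochastic systems, Phys. Rev. Lett. 95 (2005).

[10] M. B. Horowitz, J. W. Burdick, Optimal navigation functions for nonlinear stochastic systems, Proc. IEEE/RSJ IROS, 2014.

[11] L. Blackmore, H. Li, B. Williams, A probabilistic approach to optimal robust path planning with obstacles, Proc. American Control Conference, 2006.

[12] R. Alterovitz, T. Siméon, K. Goldberg, The stochastic motion roadmap, Robotics: Science and Systems, 2007.

[13] N. Schmid, J. Choi, O. So, C. Fan, Maximizing reach-avoid probabilities for linear stochastic systems via control architectures, arXiv:2601.16290 (2026).

[14] S. R. S. Varadhan, On the behavior of the fundamental solution of the heat equation with variable coefficients, Comm. Pure Appl. Math. 20 (1967).

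[15] E. M. Stein, G. Weiss, On the theory of harmonic functions of several variables I, Acta Math. 103 (1960).

[16] S. Hirsch, D. Kazaras, M. Khuri, Spacetime harmonic functions and the mass of 3-dimensional asymptotically flat initial data for the Einstein equations, J. Differential Geom. 122 (2022).

[17] S. Smirnov, Conformal invariance in random cluster models I, Ann. of Math. 172 (2010).

[18] S. C. Park, Convergence of fermionic observables in the massive planar FK-Ising model, Comm. Math. Phys. 396 (2022).

[19] N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

[20] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.
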